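# Discretizations of POMDPs That Preserve the Asymptotic Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partially observable Markov decision process (POMDP) with deterministic signals and small stage duration $h$ approximates a continuous-time problem at each fixed discount rate. We ask which discretizations still do so when the discount rate vanishes first. The usual model, with transitions $\mathrm{Id}+hQ$, does not: in a five-state example the asymptotic value is $1$ for every $h>0$ and $0$ in continuous time. This answers a question left open by Novikov. More generally, no rule that discretizes each generator separately, without regard to the signals, is correct for all POMDPs.

We then classify the analytic schemes $R(hQ)$ in which a stage stops at the first change of signal. If $R$ is the moment generating function of a nonnegative random variable, then in every POMDP the values converge to the continuous-time values uniformly in the discount rate, with no ergodicity assumption. For every other scheme, there are blind POMDPs in which the error is almost the whole payoff range.

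**Notation.** The symbol $\triangle$ closes a definition, a remark or an example.

## 1. Introduction

In a **partially observable Markov decision process**, a decision maker controls a Markov chain and sees only a signal about its state. Throughout, the sets of states, actions and signals are finite, and the signal is a deterministic function of the state. Rosenberg, Solan and Vieille (2002) proved that the discounted value converges as the decision maker becomes patient. The limit is the asymptotic value.

**Stage duration** connects this model with continuous time. Following Neyman (2013), one replaces the generator $Q$ of each action by the matrix $\mathrm{Id}+hQ$, and the discount rate $\lambda$ by $\lambda h$. Let $V_\lambda(h)$ be the resulting value, and let $V(h)=\lim_{\lambda\to0}V_\lambda(h)$. Earlier work covers three situations.

1. If the state is observed, $V(h)$ does not depend on $h$ and equals the continuous-time asymptotic value (Neyman 2013; Sorin and Vigeral 2016).
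2. For fixed $\lambda$ and an unobserved state, the limit as $h\to0$ is studied by Novikov (2024), and by Sorin (2018) for the transitions $e^{hQ}$. Demirci, Pradhan and Yüksel (2026) treat partially observed diffusions with a finite horizon or a fixed discount rate.
3. For general deterministic signals, Novikov (2026) proves that $V(h)$ is nondecreasing, so that $\lim_{h\to0}V(h)$ exists. He leaves open whether
$$\lim_{h\to0}\lim_{\lambda\to0}V_\lambda(h)=\lim_{\lambda\to0}\lim_{h\to0}V_\lambda(h).\tag{1}$$

Equality (1) says that short stages give the correct long-run value of the continuous-time problem. **Our aim** is to determine which ways of discretizing time have this property. There are three results.

1. **Theorem 1.** The right side of (1) always exists. Suppose that a discretization moves the state only along continuous-time paths, and never past a change of signal within one stage. Then it asymptotically never underestimates the value, uniformly in $\lambda$.
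2. **Theorem 2.** An analytic scheme $R(hQ)$, stopped at the first change of signal, is correct in every POMDP if and only if it runs the continuous-time chain for an independent random time. In that case the convergence is uniform in $\lambda$.
3. **Theorem 3.** No rule that treats each generator separately and ignores the signals is correct for both fully observed and blind problems, already on five states.

In particular, (1) is false. The stopped implicit Euler scheme is correct. No polynomial scheme is correct, and neither is any scheme of order at least two other than the exponential.

We comment on the relation with earlier work.

1. The closest positive result is due to Chatterjee, Saona and Ziliotto (2022). For a fixed discrete-time POMDP, they prove that finite memory suffices and that the asymptotic value is lower semicontinuous under perturbations that preserve supports. The labels in our Lemma 3 are their super-supports, and the ergodic argument behind them comes from Venel and Ziliotto (2016). In continuous time the controls and the observed jump times range over a continuum, and approximating them may create transitions that are fatal in the long run. We avoid this with a randomized approximation (Lemma 1).
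2. The use of invariant measures and excessive functions follows Renault and Venel (2017). In the blind case, existence of the continuous-time asymptotic value already follows from Quincampoix and Renault (2011).
3. The condition in Theorem 2 appears in Bolley and Crouzeix (1978), together with the resulting order barrier. There it characterizes schemes that preserve positivity for *all* step sizes. Here it is forced by the limit $h\to0$ alone.
4. The counterexamples amplify a small bias by repeated trials, as in Freivalds (1981) and Gimbert and Oualhadj (2010). Testing for Poisson mixtures by moment inequalities is familiar in quantum optics (Klyshko 1996).

## 2. POMDPs with stage duration and in continuous time

A POMDP is a tuple $(\Omega,A,S,f,g,P,p_1)$. Here $\Omega$, $A$ and $S$ are the finite sets of states, actions and signals, $f:\Omega\to S$ gives the signal, and $g:\Omega\times A\to[-1,1]$ is the unobserved payoff. For each action $a$, $P_a$ is a stochastic matrix, and $p_1$ is the initial law. The POMDP is *blind* if $f$ is constant and *fully observed* if $f$ is injective.

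A *generator* is a stochastic matrix minus the identity. We put $Q_a=P_a-\mathrm{Id}$ and $g_a=g(\cdot,a)$. Let $\mathcal P$ be the compact set of laws carried by a single set $f^{-1}(s)$. Since the first signal is observed, we may assume $p_1\in\mathcal P$.

**Definition 1.** A *discretization* is a family of stochastic matrices
$$P_{h,a}=\mathrm{Id}+hQ_a+o(h),$$
defined for small $h>0$. In the discrete-time POMDP with these transitions, a strategy $\sigma$ chooses actions from past actions, past and present signals, and private randomization. We put
$$V_\lambda(h,p)=\sup_\sigma\mathbb E_{p,\sigma}\sum_{m\ge1}\lambda h(1-\lambda h)^{m-1}g(\omega_m,a_m),\qquad \lambda\in(0,1],$$
and write $V_\lambda(h)=V_\lambda(h,p_1)$ and $V(h)=\lim_{\lambda\to0}V_\lambda(h)$. $\triangle$

**Definition 2.** A discretization is *prompt* if the following holds for all small $h$. Whenever $P_{h,a}(\omega,\omega')>0$, there is a path $\omega=\omega^0,\dots,\omega^k=\omega'$, with $k\ge0$, such that $Q_a(\omega^{l-1},\omega^l)>0$ for all $l$ and $f(\omega^0)=\dots=f(\omega^{k-1})$. $\triangle$

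**Definition 3.** A *scheme* is a real power series $R(x)=1+x+\cdots$ with positive radius of convergence such that, for every generator $Q$, the matrix $R(hQ)$ is stochastic for all small $h$.

Let $Q_a^s$ be $Q_a$ with the rows outside $f^{-1}(s)$ set to zero. The *stopped discretization* associated with $R$ is
$$P_{h,a}(\omega,\cdot)=R\big(hQ_a^{f(\omega)}\big)(\omega,\cdot).\qquad\triangle$$

Examples of schemes are $e^x$, its Taylor polynomials of degree at least one, the implicit Euler scheme $1/(1-x)$, and the Crank–Nicolson scheme $(2+x)/(2-x)$. Every stopped discretization is prompt. In a blind POMDP it is simply $R(hQ_a)$. For $R(x)=1+x$ it is the model of Novikov (2026).

We describe continuous time with relaxed controls, as is usual for piecewise deterministic processes (Davis 1993). Write $Q_a=H_a+J_a$, where $H_a$ keeps the entries $(\omega,\omega')$ with $f(\omega)=f(\omega')$.

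A *control* is a probability measure $u(dt,a)=u_t(a)\,dt$ on $[0,1]\times A$ whose first marginal is Lebesgue measure. The set $\mathcal U$ of controls is weakly compact. Let $M^u_t$ solve $\dot M=M\sum_au_t(a)H_a$ with $M_0=\mathrm{Id}$. Then
$$M^u_t=e^{-t}\sum_{k\ge0}\int_{s_1<\dots<s_k<t}(\mathrm{Id}+H_{b_1})\cdots(\mathrm{Id}+H_{b_k})\prod_{l=1}^k u(ds_l,b_l).\tag{2}$$
All terms are nonnegative. The expansion also shows that $M^u_t$ is jointly continuous in $(u,t)$.

**Definition 4.** The *continuous-time POMDP* is played in rounds. In each round the decision maker chooses a control $u$, measurably in his past observations and his private randomization. The round lasts until the signal changes or one unit of time has passed. Let $T$ be its duration. From state $\omega$:

- with law $(M_t^uJ_a)(\omega,\omega')\,u(dt,a)$, the round ends at $T=t$ in state $\omega'$, and he observes $(t,a,f(\omega'))$;
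- with probability $M_1^u(\omega,\omega')$, it ends at $T=1$ in state $\omega'$, with no change of signal.

The expected discounted payoff and the expected duration of the round are
$$r_\lambda(\omega,u)=\int e^{-\lambda t}(M_t^ug_a)(\omega)\,u(dt,a),\qquad \tau(\omega,u)=\int_0^1(M^u_t\mathbf 1)(\omega)\,dt\ \ge\ \tfrac12 .$$
If round $n$ starts at time $\Theta_n$ in state $\omega_n$, the value is
$$W_\lambda=\sup\ \mathbb E\sum_{n\ge1}\lambda e^{-\lambda\Theta_n}r_\lambda(\omega_n,u_n).\qquad\triangle$$

**Remark 1.** This model contains every strategy that watches the signal continuously and changes action finitely often in bounded time. The payoff has the form $\mathbb E\int_0^\infty\lambda e^{-\lambda t}g_t\,dt$ with $|g_t|\le1$, so $W_\lambda$ is continuous in $\lambda>0$. Also $\Theta_n\to\infty$ almost surely.

We extend $r_\lambda(\cdot,u)$ linearly to beliefs. We extend a function $U$ on $\mathcal P$ to nonnegative row vectors by
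$$U(x)=\sum_{s:\,x^s\ne0}\|x^s\|_1\,U\big(x^s/\|x^s\|_1\big),$$
where $x^s$ is the restriction of $x$ to $f^{-1}(s)$. The extension of $V_\lambda(h,\cdot)$ is a supremum of linear forms with coefficients in $[-1,1]$, so it is $1$-Lipschitz for $\|\cdot\|_1$.

Let $p'$ be the belief at the end of a round that starts with belief $p$. Then
$$\mathbb E_{p,u}[\varphi(T)U(p')]=\int\varphi(t)\,U(pM_t^uJ_a)\,u(dt,a)+\varphi(1)\,U(pM^u_1).\tag{3}$$
This is continuous in $(p,u)$ whenever $\varphi$ and $U$ are continuous. $\triangle$

## 3. Main results

**Theorem 1.** In every POMDP:

1. For every discretization and every $\lambda\in(0,1]$, $\lim_{h\to0}V_\lambda(h)=W_\lambda$.
2. The limit $W=\lim_{\lambda\to0}W_\lambda$ exists.
3. For every prompt discretization,
$$\liminf_{h\to0}\ \inf_{\lambda\in(0,1]}\big(V_\lambda(h)-W_\lambda\big)\ge0.$$

**Theorem 2.** Let $R$ be a scheme, and use its stopped discretization. The following are equivalent.

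(a) In every POMDP, $\sup_{\lambda\in(0,1]}|V_\lambda(h)-W_\lambda|\to0$ as $h\to0$.

(b) In every blind POMDP, $V(h)\to W$ as $h\to0$.

(c) There is a random variable $\xi\ge0$ with $R(x)=\mathbb E\,e^{\xi x}$ near $0$.

If these fail, then for each $\varepsilon\in(0,1)$ there is a blind POMDP with payoffs in $\{0,1\}$ such that $W\le\varepsilon$ and $V(h)=1$ for all small $h$.

A *rule* on $\Omega$ is any map that assigns to each generator $Q$ on $\Omega$ stochastic matrices $P_h(Q)=\mathrm{Id}+hQ+o(h)$. It discretizes a POMDP by $P_{h,a}=P_h(Q_a)$.

**Theorem 3.** Let $|\Omega|=5$. For every rule on $\Omega$ there is a POMDP on $\Omega$, either fully observed or blind, in which $V(h)$ does not converge to $W$.

**Corollary 1.** For the transitions $\mathrm{Id}+hQ_a$, both sides of (1) exist and the left side is at least the right side. In some blind POMDP with five states and three actions, they equal $1$ and $0$.

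**Corollary 2.** The schemes $e^x$ and $1/(1-x)$ satisfy (a). No polynomial scheme satisfies (b). The only scheme with $R(x)=e^x+O(x^3)$ that satisfies (b) is $e^x$.

**Corollary 3.** For every POMDP and every $\varepsilon>0$, some finite automaton guarantees $W-\varepsilon$ in continuous time for all small $\lambda$. The automaton is updated when the signal changes, and when a fixed time $h$ has passed since its last update.

## 4. Proof of Theorem 1

### 4.1. Construction of a plan that imitates one round

Fix a discretization and a control $u$. A *sample* is an i.i.d. sequence in $[0,1]\times A$ with law $u$. For each $N$, list its first $N$ terms as $(t_1,a_1),\dots,(t_N,a_N)$, with $t_1<\dots<t_N$.

**Definition 5.** For $h\le1/N$, the *$N$-plan* plays $a_1$ for $\lfloor1/(Nh)\rfloor$ stages, then $a_2$ for as many stages, and so on. It stops at the first change of signal, or after the last piece. From the initial state $\omega$, let:

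- $K_j(\omega,\omega')$ be the probability of stopping in $\omega'$ by a change of signal during piece $j$;
- $K_0(\omega,\omega')$ be the probability of finishing in $\omega'$ with no change of signal;
- $\hat r_\lambda(\omega)$ be the expectation of $h\sum_m(1-\lambda h)^{m-1}g(\omega_m,a_m)$, summed over the stages played;
- $\hat\tau(\omega)$ be $h$ times the expected number of stages played.

We also put $L_j=M^u_{t_j}J_{a_j}$ for $1\le j\le N$, and $L_0=M_1^u$. $\triangle$

**Remark 2.** When the signal changes during piece $j$, the decision maker will act as if he had observed $(t_j,a_j)$ in continuous time. His belief will be slightly wrong, and such errors may accumulate. However, he will never assign probability zero to the true state. The long-run argument rests on this exact property. $\triangle$

A *limit function at $\lambda\in[0,1]$* is a uniform limit on $\mathcal P$ of functions $V_{\lambda_k}(h_k,\cdot)$, where $h_k\to0$ and $\lambda_k\to\lambda$. By the Arzelà–Ascoli theorem, every such sequence has a uniformly convergent subsequence.

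### 4.2. Proof of Theorem 1 modulo technical lemmas

**Lemma 1.** Almost every sample has the following properties.

1. Let $\lambda\in[0,1]$. If first $(h,\lambda')\to(0,\lambda)$ and then $N\to\infty$, the following all tend to $0$:
$$\max_{j\ge1}|t_j-j/N|,\quad \max_{j\ge1}\|NK_j-L_j\|,\quad K_0-L_0,\quad \hat r_{\lambda'}-r_\lambda(\cdot,u),\quad \hat\tau-\tau(\cdot,u).$$
2. If the discretization is prompt and $h$ is small, then $K_j(\omega,\omega')>0$ implies $L_j(\omega,\omega')>0$, for $0\le j\le N$.

**Lemma 2.** Every limit function $U$ at $\lambda\in[0,1]$ satisfies, for all $p\in\mathcal P$ and $u\in\mathcal U$,
$$U(p)\ge\lambda r_\lambda(p,u)+\mathbb E_{p,u}\big[e^{-\lambda T}U(p')\big].$$

Call a finite measure $\mu$ on $\mathcal P\times\mathcal U$ *invariant* if $\int\mathbb E_{p,u}\phi(p')\,d\mu=\int\phi(p)\,d\mu$ for all continuous $\phi$.

**Lemma 3.** Let $U$ be a limit function at $0$ of a prompt discretization, and let $\mu$ be invariant. Then
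$$\int r_0(p,u)\,d\mu\le\int\mathbb E_{p,u}[T\,U(p')]\,d\mu .$$

**Lemma 4.** Let $R(x)=\mathbb E e^{\xi x}$ be a scheme, with $\xi\ge0$. There is a constant $C$ with the following property. For small $h$ and every strategy in the stopped discretization, there is a continuous-time strategy such that the two $\lambda$-discounted payoffs differ by at most $C\sqrt h$ for all $\lambda\in(0,1]$. In particular, $V_\lambda(h)\le W_\lambda+C\sqrt h$.

*Proof of Theorem 1 modulo technical lemmas.* Let $U$ be a limit function at $\lambda>0$. Iterating Lemma 2 along any continuous-time strategy gives
$$U(p_1)\ge W_\lambda.\tag{4}$$
Together with Lemma 4, this proves part 1 for the stopped discretization of $e^x$. The transitions of any two discretizations differ by $o(h)$. Coupling the plays shows that their values differ by $o(1)/\lambda$. This proves part 1.

Next we show that every limit function $U$ at $0$ of a prompt discretization satisfies
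$$U(p_1)\ge\limsup_{\lambda\to0}W_\lambda.\tag{5}$$
For each $\lambda$, take a continuous-time strategy whose payoff is within $\lambda$ of $W_\lambda$. Let $p_n$ be the belief at the start of round $n$, and let $T_n$ be the duration of that round. Put
$$\mu_\lambda=\lambda\,\mathbb E\sum_ne^{-\lambda\Theta_n}\delta_{(p_n,u_n)},\qquad w_n=e^{-\lambda\Theta_n}-e^{-\lambda\Theta_{n+1}}.$$
We have $\sum_nw_n=1$ and $w_n\ge\lambda e^{-\lambda\Theta_n}T_n/2$. Since $\tau\ge1/2$, the mass of $\mu_\lambda$ is at most $4$. Hence $W_\lambda=\int r_0\,d\mu_\lambda+O(\lambda)$.

For continuous $\phi$,
$$\int\big(\mathbb E_{p,u}\phi(p')-\phi(p)\big)\,d\mu_\lambda=\lambda\,\mathbb E\sum_nw_n\phi(p_{n+1})-\lambda\phi(p_1)=O(\lambda).$$
By (3), every weak limit point of $\mu_\lambda$ as $\lambda\to0$ is therefore invariant.

By Lemma 2, $U(p_n)$ is a bounded supermartingale. Let $\zeta$ be an independent exponential variable of rate $\lambda$, and let $\nu$ be the first $n$ with $\Theta_n>\zeta$. This is a stopping time once $\zeta$ is added to the initial information. Thus
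$$\int\mathbb E_{p,u}[T\,U(p')]\,d\mu_\lambda=\mathbb E\sum_nw_nU(p_{n+1})+O(\lambda)=\mathbb E\,U(p_\nu)+O(\lambda)\le U(p_1)+O(\lambda).$$
Let $\lambda\to0$ along a sequence on which $W_\lambda$ tends to its upper limit and $\mu_\lambda$ converges. Lemma 3 then gives (5).

For part 2, use the stopped discretization of $e^x$. Choose $h_k\to0$ and $\lambda_k\to0$ with $W_{\lambda_k}\to\liminf_{\lambda\to0}W_\lambda$. By Lemma 4, a limit function along a subsequence satisfies $U(p_1)\le\liminf_{\lambda\to0}W_\lambda$. Compare this with (5).

For part 3, take any $h_k\to0$ and $\lambda_k\in(0,1]$. Along a subsequence, $\lambda_k\to\lambda$ and $V_{\lambda_k}(h_k,\cdot)\to U$. If $\lambda>0$, then $U(p_1)\ge\lim W_{\lambda_k}$ by (4) and the continuity of $W_\lambda$. If $\lambda=0$, the same inequality follows from (5). $\square$

### 4.3. Proof of Lemma 1

Let $u^N$ be the control that plays $a_j$ on $((j-1)/N,j/N]$. The part of $P_{h,a}$ that keeps the signal is $\mathrm{Id}+hH_a+o(h)$, and the remaining part is $hJ_a+o(h)$. So, for fixed $N$,
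$$K_j\to\int_{(j-1)/N}^{j/N}M_t^{u^N}J_{a_j}\,dt,\qquad K_0\to M_1^{u^N},\qquad\hat r_{\lambda'}\to r_\lambda(\cdot,u^N),\qquad\hat\tau\to\tau(\cdot,u^N).$$
By the Glivenko–Cantelli theorem, almost surely $\max_j|t_j-j/N|\to0$ and the empirical measure of the sample tends to $u$. Hence $u^N\to u$, and $M^{u^N}_t\to M^u_t$ uniformly in $t$. This proves part 1.

For each $a$, the measure $u(\cdot\times\{a\})$ has no atoms. It therefore gives positive mass to every left neighborhood of almost every point. So, almost surely, with $t_0=0$,
$$u\big((t_{i-1},t_i)\times\{a_i\}\big)>0\qquad\text{for all }N\text{ and all }i\le N.\tag{6}$$

Suppose that $K_j(\omega,\omega')>0$ with $j\ge1$. By promptness there is a path from $\omega$ to some $\omega''$, with constant signal, such that $J_{a_j}(\omega'',\omega')>0$. Its successive edges have positive rates under actions $a_{i_1},\dots,a_{i_k}$, where $i_1\le\dots\le i_k\le j$. By (6) and the absence of atoms, this path contributes a positive term to (2) at time $t_j$. Thus $M^u_{t_j}(\omega,\omega'')>0$, and $L_j(\omega,\omega')>0$. The case $j=0$ is the same, without the last edge. $\square$

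### 4.4. Proof of Lemma 2

Let $V_k=V_{\lambda_k}(h_k,\cdot)\to U$. Play the $N$-plan. If it ends with outcome $j\in\{0,\dots,N\}$, continue with a strategy that is optimal for the vector $pK_j$. For $j\ge1$, the discount factor at that moment is $e^{-\lambda j/N}+O(1/N)+o(1)$ as $k\to\infty$. Therefore
$$V_k(p)\ge\lambda_k\,p\hat r_{\lambda_k}+\frac1N\sum_{j=1}^Ne^{-\lambda j/N}V_k(NpK_j)+e^{-\lambda}V_k(pK_0)-O(1/N)-o(1).$$
Let $k\to\infty$ and then $N\to\infty$. By Lemma 1 and the Lipschitz property, the middle term may be replaced by $\frac1N\sum_je^{-\lambda t_j}U(pL_j)$. The law of large numbers and (3) finish the proof. $\square$

### 4.5. Proof of Lemma 3

*Step 1: long-run payoffs of individual states.* Normalize $\mu$ to be a probability measure, and write $\mu=m(dp)\,\pi(du\mid p)$. Consider the following Markov chain on the pairs $(p,\omega)$ with $p(\omega)>0$. Draw $u$ from $\pi(\cdot\mid p)$, run one round from $\omega$, and update $p$ by Bayes' rule. The law $\hat m(dp,\omega)=p(\omega)\,m(dp)$ is stationary.

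Let $r^n(p,\omega)$ and $\tau^n(p,\omega)$ be the expected undiscounted payoff and the expected duration of the first $n$ rounds. By the ergodic theorem for stationary Markov chains, $r^n/n\to\bar r$ and $\tau^n/n\to\bar\tau$, $\hat m$-almost everywhere. Moreover, $\bar r$ and $\bar\tau$ are almost surely constant along the chain. We have $|\bar r|\le\bar\tau$ and $\bar\tau\ge1/2$. Put
$$\gamma=\bar r/\bar\tau,\qquad\Gamma(p)=\sum_\omega p(\omega)\gamma(p,\omega).$$

By stationarity, and since $\gamma$ is constant along the chain,
$$\int r_0\,d\mu=\int\gamma\bar\tau\,d\hat m=\int\gamma\tau^1\,d\hat m=\mathbb E_{\hat m}[T\gamma(p',\omega')]=\int\mathbb E_{p,u}[T\,\Gamma(p')]\,d\mu .$$
The last equality holds because $T$ is observed and $p'$ is the conditional law of $\omega'$. Since $p'$ has law $m$, it remains to prove that $U\ge\Gamma$, $m$-almost everywhere.

*Step 2: removing null sets.* Let $\mathcal G_0$ be the set of $p$ such that, for each $\omega\in\operatorname{supp}p$, the two limits above hold at $(p,\omega)$ and one step from $(p,\omega)$ almost surely preserves $\gamma$. Let $\mathcal G$ be the set of $p\in\mathcal G_0$ from which the belief almost surely stays in $\mathcal G_0$ forever. Then $m(\mathcal G)=1$, and from every $p\in\mathcal G$ the belief almost surely stays in $\mathcal G$.

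For a nonnegative matrix $L$ and a state $\omega'$ with $(pL)(\omega')>0$, let $p[L,\omega']$ be the normalization of $(pL)^{f(\omega')}$. It depends on $\omega'$ only through its signal. Call $L$ *good for $p$* if
$$p(\omega)L(\omega,\omega')>0\quad\Longrightarrow\quad p[L,\omega']\in\mathcal G\ \text{ and }\ \gamma\big(p[L,\omega'],\omega'\big)=\gamma(p,\omega).$$
Call a control $u$ *good for $p$* if $M_1^u$ is good for $p$, and $M_t^uJ_a$ is good for $p$ for $u$-almost every $(t,a)$. If $p\in\mathcal G$, then $\pi(\cdot\mid p)$-almost every control is good for $p$.

*Step 3: blocks.* A *block* is a strategy in the discretized POMDP, together with a stopping rule and an output belief $\hat p$. Both depend only on the decision maker's information. We prove the following claim by induction on $n$.

> Let $p\in\mathcal G$, $n\ge0$ and $\eta>0$. For all small $h$ there is a block of at most $n/h$ stages such that, from every initial state $\omega\in\operatorname{supp}p$:
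>
> (i) almost surely $\hat p\in\mathcal G$, and the final state $\hat\omega$ satisfies $\hat p(\hat\omega)>0$ and $\gamma(\hat p,\hat\omega)=\gamma(p,\omega)$;
>
> (ii) $h$ times the expected total payoff is within $\eta$ of $r^n(p,\omega)$, and $h$ times the expected number of stages is within $\eta$ of $\tau^n(p,\omega)$.

For $n=0$, stop at once and output $p$. Let $n\ge1$. Let $\Phi(u)$ be the vector $(r^n(p,\omega),\tau^n(p,\omega))_{\omega\in\operatorname{supp}p}$ computed conditionally on the first control being $u$. In finite dimension, the mean of a bounded random vector lies in the convex hull of any set that carries its law. So the unconditional vector is a finite convex combination of vectors $\Phi(u)$ with $u$ good for $p$. The decision maker draws one of these controls privately. It is thus enough to approximate $\Phi(u)$ for a single good $u$.

For almost every sample from $u$, all the matrices $L_j$ are good for $p$. Play the $N$-plan. After outcome $j$ and final state $\omega'$, continue with the block given by the induction hypothesis for $p[L_j,\omega']$, $n-1$ and $\eta/2$. By Lemma 1(2), this belief is defined, belongs to $\mathcal G$ and gives positive probability to $\omega'$. Hence (i) holds. For fixed $N$, only finitely many such beliefs occur, and they do not depend on $h$.

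Up to $\eta/2$, the payoff in (ii) is
$$\hat r_0(\omega)+\sum_{j=0}^N\ \sum_{\omega':\,L_j(\omega,\omega')>0}K_j(\omega,\omega')\,r^{n-1}\big(p[L_j,\omega'],\omega'\big).$$
Let $h\to0$ and then $N\to\infty$. By Lemma 1(1), we may replace $\hat r_0$ by $r_0(\cdot,u)$, $K_0$ by $L_0$, and $K_j$ by $L_j/N$ for $j\ge1$. By the law of large numbers, for almost every sample the result tends to the corresponding coordinate of $\Phi(u)$. The duration is treated in the same way. Fix such a sample, then a large $N$, and then take $h$ small. This proves the claim.

*Step 4: concatenation.* Fix $\varepsilon\in(0,1)$. The *label* of $p\in\mathcal G$ is the function
$$\ell_p(\omega)=\varepsilon\lfloor\gamma(p,\omega)/\varepsilon\rfloor,$$
with domain $\operatorname{supp}p$. There are finitely many labels. Choose one representative $q\in\mathcal G$ of each.

Since $\gamma\ge\ell_q$ and $\bar\tau>0$, for large $n$ we have
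$$r^n(q,\omega)>(\ell_q(\omega)-\varepsilon)\,\tau^n(q,\omega)$$
for all representatives $q$ and all $\omega\in\operatorname{supp}q$. Fix such an $n$, and apply Step 3 with $\eta$ small. For all small $h$, each representative has a block such that, from every $\omega\in\operatorname{supp}q$,
$$\mathbb E\sum_{m\in\text{block}}\big(g(\omega_m,a_m)-\ell_q(\omega)+\varepsilon\big)\ge0.\tag{7}$$

Given $p\in\mathcal G$, play the block of the representative of $\ell_p$. Then play the block of the representative of $\ell_{\hat p}$, and so on. Suppose that the initial state is $\omega\in\operatorname{supp}p$. By (i), at the start of every block the true state lies in the domain of the current label, and the label takes the value $\ell_p(\omega)$ there. So (7) holds for every block, conditionally on the past, with the same constant $\ell_p(\omega)$.

Replace the discount weight of each stage by that of the first stage of its block. If $\lambda n<1$, the total change of the weights is at most $\lambda n/(1-\lambda n)$. Hence, for all small $h$,
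$$V_\lambda(h,p)\ge\sum_\omega p(\omega)\ell_p(\omega)-\varepsilon-\frac{4\lambda n}{1-\lambda n}.$$
The integer $n$ does not depend on $h$ or $\lambda$. Therefore $U(p)\ge\Gamma(p)-2\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

### 4.6. Proof of Lemma 4

Since $R$ is a scheme, $\mathbb E\xi=1$ and $\mathbb E\xi^2<\infty$. Draw independent copies $\xi_m$ of $\xi$ privately. Simulate stage $m$ by holding the prescribed action $a_m$ until time $h\xi_m$ has passed or the signal changes. Give the discrete strategy only the signals at the ends of the simulated stages. Since $\mathbb E\,e^{h\xi Q^s_a}=R(hQ_a^s)$, the simulated play has exactly the law of the discrete play.

Let $D_m$ be the duration of simulated stage $m$. Given $\xi_m$, the state jumps during that stage with probability at most $h\xi_m$. So, conditionally on the past, the current state and $a_m$:

- $D_m$ has mean $h+O(h^2)$ and second moment $O(h^2)$;
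- the payoff accumulated during the stage has mean $hg(\omega_m,a_m)+O(h^2)$.

By orthogonality of martingale increments,
$$\mathbb E|D_1+\dots+D_n-nh|=O(nh^2+h\sqrt n).$$

Let $F(t)$ be the expected continuous-time payoff accumulated by time $t$, and let
$$\tilde F(t)=\mathbb E\int_0^tg(\omega_{\lceil s/h\rceil},a_{\lceil s/h\rceil})\,ds.$$
Taking $n=\lfloor t/h\rfloor$ gives $|F(t)-\tilde F(t)|=O(h+th+\sqrt{th})$. After integration against $\lambda^2e^{-\lambda t}\,dt$, the difference is $O(\sqrt h)$, uniformly in $\lambda\le1$.

The integral of $F$ is the continuous-time discounted payoff. The integral of $\tilde F$ is the discrete payoff with $1-e^{-\lambda h}$ in place of $\lambda h$. The two sequences of geometric weights are at $\ell^1$-distance at most $\lambda h$, which completes the proof. $\square$

## 5. Proof of Theorem 2

Theorem 1(3) and Lemma 4 show that (c) implies (a). Clearly (a) implies (b). It remains to construct the blind POMDP when (c) fails.

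### 5.1. Construction of the POMDP

Put $m_k=R^{(k)}(0)$. We use the solution of the Stieltjes moment problem (see Schmüdgen 2017). A real sequence $(m_k)$ is the moment sequence of a measure on $[0,\infty)$ if and only if $\sum c_km_k\ge0$ for every polynomial $\sum c_kt^k$ that is nonnegative on $[0,\infty)$.

If $(m_k)$ were such a sequence, summing the series would give (c). So there are $d\ge1$ and $c_0,\dots,c_d$ with
$$\sum_{k=0}^dc_k\,t^ks^{d-k}\ge0\quad\text{for all }s,t\ge0,\qquad\sum_{k=0}^dc_km_k<0.\tag{8}$$

The functions $R(x/n)^n$ converge to $e^x$ uniformly on complex discs. Their derivatives $m_l^{(n)}$ at $0$ therefore tend to $1$. Fix $n$ such that
$$\sum_kc_k\,m_k\,m^{(n)}_{d-k}<0.\tag{9}$$
After multiplying all $c_k$ by a small positive number, we can choose $q_k^+,q_k^-\in[0,1]$ with
$$q_k^--q_k^+=c_k\,k!\,(d-k)!\,.$$

The states are:

- the initial state $o$ and an idle state $\bot$;
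- the triples $(\sigma,k,l)$ with $\sigma\in\{+,-\}$, $k,l\ge0$ and $k+l\le d$;
- two absorbing states $+^*$ and $-^*$.

The payoff is $1$ in $+^*$ and $0$ elsewhere. There are five actions. Their matrices $P$ are as follows, and states that are not mentioned stay fixed.

- **open** sends $o$ to $(+,0,0)$ with probability $\varepsilon$, and to $(-,0,0)$ otherwise.
- $a$ increases $k$ by one. If $k+l$ would exceed $d$, the state becomes $\bot$.
- $b$ increases $l$ by one with probability $1/n$, with the same convention.
- **check** fixes $(\sigma,0,0)$. It sends $(\sigma,k,d-k)$ to $(\sigma,0,0)$ with probability $q_k^\sigma$, and to $\bot$ otherwise. It sends all other triples to $\bot$.
- **close** sends $(\sigma,0,0)$ to $\sigma^*$, and every other nonabsorbing state to $o$.

### 5.2. The value in continuous time

The POMDP is blind. After conditioning on the private randomization, the control $(u_t)_{t\ge0}$ is therefore deterministic. The state is driven by independent Poisson processes, one for each action. The process of $b$ has intensity $u_t(b)/n$, and each of its points increases $l$. The process of any other action $e$ has intensity $u_t(e)$, and each of its points applies $P_e$.

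Condition on the processes of open, check and close. Their points determine a sequence of *trials*. A trial starts at the first point of open after time $0$ or after a point of close, and it ends at the next point of close. The points of check cut it into intervals. In each interval, the numbers of points of $a$ and $b$ are independent Poisson variables, with some means $t$ and $s$.

Over an interval that ends with a check, the state returns from $(\sigma,0,0)$ to itself with probability
$$e^{-t-s}\Big(1+\sum_kq_k^\sigma\,\frac{t^ks^{d-k}}{k!\,(d-k)!}\Big).$$
Otherwise it goes to $\bot$. By (8), this probability is no larger for $\sigma=+$ than for $\sigma=-$. Over the last interval, absorption has probability $e^{-t-s}$ for both signs.

Summing over the trials gives
$$(1-\varepsilon)\,\mathbb P(\text{reach }+^*)\le\varepsilon\,\mathbb P(\text{reach }-^*).$$
Hence $\mathbb P(\text{reach }+^*)\le\varepsilon$, and $W\le\varepsilon$.

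### 5.3. The value with stage duration $h$

The matrices of open, check and close are idempotent. For an idempotent matrix $P$ and small $h$,
$$R\big(h(P-\mathrm{Id})\big)^i=P+R(-h)^i(\mathrm{Id}-P)\xrightarrow[i\to\infty]{}P.$$
By repeating an action, the decision maker can thus apply each of these three matrices with arbitrary precision. We will use them finitely many times, so we may treat them as exact.

From $(\sigma,0,0)$, play $a$ for one stage and then $b$ for $n$ stages. Taking the lowest-order terms of the two power series, the probability of reaching $(\sigma,k,d-k)$ is
$$h^d\,\frac{m_k\,m^{(n)}_{d-k}}{k!\,(d-k)!}+O(h^{d+1}).$$
The probability of staying in $(\sigma,0,0)$ does not depend on $\sigma$. Now apply check, and let $\rho^\sigma$ be the probability that the state is again $(\sigma,0,0)$. By (9), for all small $h$,
$$\rho^+-\rho^-=-h^d\sum_kc_km_km^{(n)}_{d-k}+O(h^{d+1})>0.$$

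Fix such an $h$. Apply open, repeat the sequence above $i$ times, and apply close. This leads to $+^*$ with probability $\varepsilon(\rho^+)^i$, to $-^*$ with probability $(1-\varepsilon)(\rho^-)^i$, and otherwise back to $o$. Take $i$ large, and repeat this trial a large finite number of times. The probability of reaching $+^*$ is then arbitrarily close to $1$. Hence $V(h)=1$. $\square$

## 6. Proof of Theorem 3 and Corollaries 1–3

**Example 1.** Consider the blind POMDP with states $o,\alpha,\beta,+,-$ and initial state $o$. The states $+$ and $-$ are absorbing, with payoffs $1$ and $-1$. All other payoffs are $0$. The matrices $P_a$, $P_b$, $P_c$ are deterministic:

| state | $a$ | $b$ | $c$ |
|---|---|---|---|
| $o$ | $\alpha$ | $\beta$ | $o$ |
| $\alpha$ | $-$ | $+$ | $o$ |
| $\beta$ | $+$ | $-$ | $o$ |

*Continuous time.* Let $p$ be the law of the state at time $t$ under a deterministic control, so that $p_o\ge e^{-t}$. Put
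$$D=p_\alpha-p_\beta,\qquad\Lambda=p_+-p_-+\frac{D^2}{2p_o}.$$
Under $a$ we have $\dot p_o=-p_o$, $\dot D=p_o-D$ and $\dot p_+-\dot p_-=-D$. Hence $\dot\Lambda=-D^2/(2p_o)\le0$. Action $b$ is symmetric. Under $c$, $|D|$ does not increase and $p_o$ does not decrease. So $p_+-p_-\le\Lambda\le0$ at all times. Playing $c$ forever gives $0$, and therefore $W_\lambda=0$ for all $\lambda$.

*Stage duration $h$.* Use the transitions $\mathrm{Id}+hQ$. From $o$, one stage of $a$ followed by one stage of $b$ reaches $+$ with positive probability and never reaches $-$. A long run of $c$ then sends $\alpha$ and $\beta$ back to $o$ with probability arbitrarily close to $1$. Repeating this gives $V(h)=1$ for every $h\in(0,1]$.

For small $h$, the same argument applies to any discretization whose positive entries are those of $\mathrm{Id}+hQ$. $\triangle$

*Proof of Theorem 3.* Suppose that a rule gives $V(h)\to W$ in every fully observed POMDP on $\Omega$. We show that it fails in Example 1.

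*Step 1: $P_h(0)=\mathrm{Id}$ for small $h$.* Take one action with generator $0$, initial state $\omega$ and payoff $\mathbf 1_{\{\omega\}}$. Then $W=1$. So, for small $h$, all diagonal entries of the Cesàro limit of the powers of $P_h(0)$ exceed $1/2$. Every state is then recurrent, and no recurrent class contains two states.

*Step 2: a set $B$ that is closed under $Q$ is closed under $P_h(Q)$ for small $h$.* Take three actions. Their generators are $Q$, $0$, and a generator $Q'$ that jumps uniformly within $B$ and vanishes outside $B$. Start in $B$, with payoff $\mathbf 1_{\Omega\setminus B}$. Then $W=0$.

Suppose that $h$ is small and that $P_h(Q)$ can leave $B$. Randomizing between $Q$ and $Q'$ leaves $B$ almost surely. After that, the action $0$ keeps the state fixed, by Step 1. So $V(h)=1$, which is impossible for small $h$.

*Step 3: no double jumps.* By Step 2, the only transition that the rule can add in Example 1 is $o\to-$, under $a$ or under $b$. Keep the dynamics of that example, make the state observed, and pay $1$ for action $a$ in state $o$ and $0$ otherwise. In continuous time, playing $a$ in $o$ and $c$ in $\alpha$ shows that $W\ge1/2$.

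If $P_h(Q_a)(o,-)>0$, then the expected number of rewarded stages is finite, so $V(h)=0$. Hence $P_h(Q_a)(o,-)=0$ for small $h$. The same holds for $b$.

So the rule adds no transition in Example 1. There $V(h)=1$ for small $h$, while $W=0$. $\square$

*Proof of Corollary 1.* The left side of (1) exists because $V(h)$ is nondecreasing (Novikov 2026, Corollaries 2 and 3). The rest follows from Theorem 1 and Example 1. $\square$

*Proof of Corollary 2.* For $e^x$ take $\xi=1$, and for $1/(1-x)$ take $\xi$ exponential with mean $1$. Under (c), Jensen's inequality gives $R^{(k)}(0)=\mathbb E\xi^k\ge1$ for all $k$, so $R$ is not a polynomial. If also $R''(0)=1$, then $\xi$ has variance zero. $\square$

*Proof of Corollary 3.* Use the stopped discretization of $e^x$. By Theorem 2, we can fix $h$ with $V(h)\ge W-\varepsilon/4$ and $C\sqrt h\le\varepsilon/4$. Chatterjee, Saona and Ziliotto (2022) prove that every finite POMDP has a pure finite-memory strategy whose long-run average payoff is within $\varepsilon/4$ of the asymptotic value. Such a strategy induces a finite Markov chain, so its discounted payoffs converge to that average. The simulation in Lemma 4, with $\xi=1$, turns it into the required automaton. $\square$

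## 7. Concluding remarks

### 7.1. Two opposite errors

The transitions $\mathrm{Id}+hQ$ guarantee that at most one jump occurs in a stage. Example 1 shows that a patient blind decision maker can exploit this, however small $h$ is.

Plain sampling, with transitions $e^{hQ}$ and no stopping, makes the opposite error. It prevents the decision maker from reacting to a change of signal before the next jump. In Step 3 of the proof of Theorem 3 it gives $V(h)=0$ while $W\ge1/2$. So promptness cannot be dropped from Theorem 1(3). Stopped sampling avoids both errors.

### 7.2. Scope of the results

The proof of Theorem 1(3) uses compactness and gives no rate of convergence. We have not treated signals that are redrawn at random at every stage, or games with two players. Finally, Theorem 2 classifies schemes. It does not say in which individual POMDPs equality (1) holds.
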